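\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{paralist}
\usepackage{hyperref}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\PLS}{\ensuremath{\mathsf{PLS}}}

\begin{document}

\title{Empty Seats and Nash Stability\\ in Hedonic Expertise Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Empty Seats and Nash Stability}
\authorrunning{}
\institute{}

\maketitle

\begin{abstract}
In a hedonic expertise game, $n$ agents form teams of size at most $\kappa$, and teammates share a monotone joint utility. We ask how the complexity of finding an exact Nash stable partition depends on the number $d = m\kappa - n$ of seats that are left empty by $m = \lceil n/\kappa \rceil$ teams. A single empty seat turns out to be exceptional. For $d = 1$ and every fixed $m \geq 2$, the problem is \PLS-complete even if each skill is held by only two agents, and it requires $2^{\Omega(\kappa)}$ value queries for monotone submodular utilities. For every $d \geq 2$ and every monotone utility given by a value oracle, a zero-error randomized algorithm solves it in expected time $n^{O(\log^{10} m)}$. Expected polynomial time suffices if $m$ is fixed or if $d \geq 40\lceil \log_2 \min\{m,\kappa\} \rceil^2$. If each skill is held by at most two agents and expertise levels are integers written in binary, then simple deterministic dynamics converge in polynomial time for every $d \geq 2$.
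\end{abstract}

\section{Introduction}
\label{Section:Intro}

In a hedonic game, agents split into coalitions, and each of them cares only about who her partners are \cite{Hedonic,Bogo}. Caskurlu, Kizilkaya and Ozen \cite{HEG} proposed \textit{hedonic expertise games} (HEGs) as a model of team formation. A team is as good at a skill as its best member, and every member is paid the sum of these levels over all skills. As a new member never hurts, the game is shaped by an upper bound $\kappa$ on the size of a team. This paper is about the arithmetic of that bound, which we first illustrate in a classroom.

Suppose that project teams may have at most ten students. A class of 60 can be divided into six full teams in any way we like, and nobody can switch teams because nobody finds a seat. In a class of 59, one team has an empty seat, and each of the 50 students outside that team must be content not to take it. In a class of 58, the small team has two empty seats, and again 50 students may be tempted. The last two situations look alike. \textit{Does the number of empty seats affect how hard it is to find a Nash stable partition?}

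We show that it does. With one empty seat, exponentially many evaluations of the utility may be necessary. With any other number of empty seats, quasi-polynomially many are enough, and for most numbers polynomially many are. These upper bounds use randomization, and they assume nothing about the joint utility except monotonicity.

\medskip

HEGs belong to the \textit{hedonic games with common ranking property} (HGCRP) of Farrell and Scotchmer \cite{Partnerships}. They always have a Nash stable partition, and \textit{imitative better response dynamics} reach one in polynomial time if expertise levels are integers bounded by a constant \cite[Theorems 1 and 2]{HEG}. The proof of the latter result applies to any monotone utility, where it bounds the number of moves by the number of agents times the number of distinct utilities of coalitions. This is pseudo-polynomial for HEGs with integer expertise, and the bound can be exponential in $\kappa$. We know of no earlier subexponential algorithm for exact Nash stability with unrestricted expertise, and of no earlier bound that improves with the number of empty seats. Nash stability has also been studied under size bounds for additively separable preferences \cite{Bounded,Constrained}, and in hedonic skill games \cite{SkillGames}. In those models teammates need not have the same utility.

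The closest lower bounds come from outside hedonic games. Plaut and Roughgarden \cite{PR} derived an exponential query lower bound for EFX allocations from local search on odd Kneser graphs, and Goldberg, H{\o}gh and Hollender \cite{GHH} proved the corresponding \PLS-completeness result. Manthey, Morawietz, van Rhijn and Sommer \cite{Bisection} proved that finding a locally maximal bisection of a graph of odd order is \PLS-complete. For two teams, our lower bounds are translations of \cite{PR} and \cite{Bisection}, and what we add is a gadget that extends them to any number of teams. Our main contribution is on the algorithmic side.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{l|l|l}
Empty seats & Monotone HGCRP & HEGs, $\leq 2$ holders per skill \\ \hline
$d = 0$ & trivial & trivial \\
$d = 1$ & $2^{\Omega(\kappa)}$ queries & \PLS-complete \\
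$d \geq 2$ & expected time $n^{O(\log^{10} m)}$ & polynomial \\
$d \geq 40\lceil \log \min\{m,\kappa\} \rceil^2$ & expected polynomial & polynomial \\
$d \geq 2\min\{m-1,\sqrt{\kappa}\}$ & polynomial & polynomial
\end{tabular}
\medskip
\caption{Finding a Nash stable partition of $n = m\kappa - d$ agents, where $m \geq 2$ and $d < \kappa$. The middle column assumes a value oracle, and its upper bounds cover all HEGs. The last column assumes integer expertise levels written in binary.}
\label{Table:Results}
\end{table}

\medskip

\noindent \textbf{Contributions and Organization} In Section \ref{Section:Model}, we recall the games and define the number $m$ of teams and the number $d$ of empty seats.

In Section \ref{Section:Draft}, we introduce \textit{drafts}, in which random piles of agents compete to form the next team. We prove that a draft is unlikely to take many more agents from one surviving pile than from another, whatever the utility is.

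In Section \ref{Section:Poly}, we use the simplest draft to find a Nash stable partition for any monotone utility in expected polynomial time, provided that $d \geq 40\lceil \log \min\{m,\kappa\} \rceil^2$. This covers all but $O(\log^2 \kappa)$ of the residues of $n$ modulo $\kappa$.

In Section \ref{Section:Main}, we prove our main theorem. For any monotone utility and any $d \geq 2$, a Nash stable partition can be found in expected quasi-polynomial time, and in expected polynomial time when the number of teams is fixed.

In Section \ref{Section:Dynamics}, we show that a version of imitative dynamics converges in polynomial time when $d \geq 2$, expertise levels are integers, and each skill is held by at most two agents. This includes the \textit{hedonic vertex cover games} of \cite{HEG} with integer weights.

In Section \ref{Section:Hardness}, we prove the lower bounds for $d = 1$ and every fixed $m \geq 2$. Together with Section \ref{Section:Dynamics}, they give a dichotomy for hedonic vertex cover games.

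In Section \ref{Section:Conclusion}, we state what remains open. Table \ref{Table:Results} summarizes the results.

\section{Model and Background}
\label{Section:Model}

We write $X + j$ for $X \cup \{j\}$, and logarithms are to base $2$. A \textit{monotone HGCRP} instance is a triple $(N, U, \kappa)$, where $N = \{1, \ldots, n\}$ is the set of agents, $\kappa$ is a positive integer, and the \textit{joint utility} $U : 2^N \rightarrow \mathbb{R}$ satisfies $U(\emptyset) = 0$ and $U(X) \leq U(Y)$ for $X \subseteq Y$. A \textit{partition} divides $N$ into coalitions of size at most $\kappa$, and each member of a coalition $C$ receives $U(C)$. A coalition of size $\kappa$ is \textit{full}. Algorithms access $U$ through a value oracle, and evaluations and comparisons of $U$ have unit cost.

An HEG has in addition a set $S$ of skills and an expertise level $e_i(s) \geq 0$ for each agent $i$ and skill $s$. Its joint utility is
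\[
U(C) = \sum_{s \in S} \max_{i \in C} e_i(s),
\]
which is monotone and submodular \cite[Observation 1]{HEG}. Agent $i$ \textit{holds} skill $s$ if $e_i(s) > 0$. When an HEG is the input of an algorithm, its expertise levels are integers written in binary. In a \textit{hedonic vertex cover game} (HVCG), the agents are the vertices of a graph with non-negative edge weights, and $U(C)$ is the weight of the edges that meet $C$. Regarding each edge as a skill, an HVCG is an HEG in which each skill is held by at most two agents.

\subsection{Nash Stability \& Empty Seats}

A partition is \textit{Nash stable (NS)} if no agent strictly gains by leaving her coalition and joining another one that is not full. By monotonicity, nobody gains by working alone. Throughout the paper, we let
\[
m = \lceil n/\kappa \rceil, \qquad d = m\kappa - n, \qquad r = \kappa - d,
\]
and we call $d$ the number of \textit{empty seats}. If $m = 1$ then the grand coalition is NS, and if $d = 0$ then any partition into full coalitions is NS. We therefore assume $m \geq 2$ and $1 \leq d \leq \kappa - 1$.

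A partition is \textit{packed} if it consists of full coalitions $C_1, \ldots, C_{m-1}$ and a \textit{leftover coalition} $L$, which then has size $r$. All our algorithms return packed partitions, as do the dynamics in \cite{HEG}. In such a partition only $L$ can be joined, which gives the following test.

\medskip
\noindent \textbf{Observation 1.} \textit{A packed partition $(C_1, \ldots, C_{m-1}, L)$ is NS if and only if $U(L + j) \leq U(C_t)$ for all $t$ and all $j \in C_t$.}
\medskip

In particular, a randomized algorithm that succeeds with probability at least $1/2$ can be repeated until its output passes this test. The resulting algorithm never errs, and it needs at most two runs in expectation.

\section{Drafting a Nash Stable Partition}
\label{Section:Draft}

The greedy algorithm of \cite{Partnerships} repeatedly removes a best coalition of the remaining agents. Observation 1 asks for much less. A coalition only has to match the sets $L + j$, where $L$ is the coalition that will be left over in the end. Since we do not know $L$ in advance, we let piles of agents propose candidates for it.

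A \textit{draft} uses $M \geq m$ \textit{piles}, each with $k$ numbered \textit{positions}, where $Mk \leq n$. The positions are filled with distinct agents uniformly at random. At the start all piles are \textit{live}, and the set of remaining agents is $R_1 = N$. A remaining agent who is not in a live pile is \textit{loose}. Round $t = 1, \ldots, m-1$ goes as follows.

\medskip

\begin{compactenum}
\item \textit{Restocking.} This step takes place only in certain rounds, which are fixed in advance. The vacated positions of the live piles are sorted by the index of their last occupant. In this order, each receives the loose agent of smallest index. We write $Y_a$ for the contents of pile $a$, and $Z$ for the set of loose agents, just after the latest restocking (or at the start, if there has been none).

\medskip

\item \textit{Offering.} Each live pile $a$ \textit{offers} a family of subsets of $R_t$ of size at most $\kappa - 1$. The family is given by a fixed rule that depends only on $t$, $R_t$, $Y_a$ and $Z$.

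\medskip

\item \textit{Selecting.} Among the triples $(a, X, j)$ such that $a$ offers $X$ and $j \in R_t \setminus X$, we select one that maximizes $U(X + j)$, breaking ties by a fixed order on all triples. We call $j$ the \textit{recruit}, and we set $T_t = X + j$ and $R_{t+1} = R_t \setminus T_t$. The agents of $T_t$ vacate their positions. Pile $a$ ceases to be live, so its remaining agents become loose.
\end{compactenum}

\medskip

The draft stops early if there are too few loose agents for a restocking, or if nothing is offered. Otherwise we say that it is \textit{completed}.

\begin{lemma} \label{Lemma:Completion}
Suppose that a draft is completed, and that $L \subseteq R_m$ is a set of $r$ agents which in every round is contained in some offered set. Extend $T_1, \ldots, T_{m-1}$ to full coalitions $C_1, \ldots, C_{m-1}$ by distributing $R_m \setminus L$ arbitrarily. Then $(C_1, \ldots, C_{m-1}, L)$ is NS.
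\end{lemma}

\begin{proof}
The extension is possible because $|T_t| \leq \kappa$ and $n - r = (m-1)\kappa$. Let $j \in C_t$, and note that $j \in R_t$. Let $X \supseteq L$ be offered in round $t$. If $j \notin X$, put $j' = j$. Otherwise let $j'$ be any agent of $R_t \setminus X$, which exists since $|R_t| \geq \kappa + r$. In both cases
\[
U(L + j) \leq U(X + j') \leq U(T_t) \leq U(C_t),
\]
and Observation 1 applies. \qed
\end{proof}

We will build $L$ from a pile that stays live, so we must control how many agents such a pile loses. A \textit{block} is a set $I$ of consecutive rounds, fixed in advance, with no restocking except possibly in its first round. For a pile $a$ that is live after $I$, let $h_a(I)$ be the number of its positions that are vacated during $I$.

One cannot simply say that a recruit comes from a random pile, because the utility decides which piles survive, and survival may be correlated with being raided. We compare two surviving piles instead. The swapping argument below is a form of symmetrization, as used by Vapnik and Chervonenkis \cite{VC}.

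\begin{lemma} \label{Lemma:Twin}
Fix a block $I$ and two distinct piles $a$ and $b$. Let $\mathcal{E}$ be the event that the draft finishes $I$ with both $a$ and $b$ still live. Then
\[
\Ex\left[ \ind_{\mathcal{E}} \cdot 2^{(h_a(I) - 2h_b(I))/2} \right] \leq 1.
\]
\end{lemma}

\begin{proof}
Consider the \textit{silent run}, which starts from the same piles and follows the same rules, except that $a$ and $b$ never offer anything. They remain live and are restocked as usual. On the event $\mathcal{E}$, no triple of $a$ or $b$ is selected in the real run up to the end of $I$. By induction on the rounds, the two runs then coincide up to that point. Hence it suffices to prove the inequality for the silent run, with $\mathcal{E}$ replaced by the event that this run finishes $I$.

Condition on the initial occupant of every position of the other piles. For each $x \in \{1, \ldots, k\}$, condition also on the unordered pair of agents who initially occupy position $x$ of $a$ and position $x$ of $b$. What is left random is one independent fair coin for each $x$, which tells which of the two agents is in $a$.

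In the silent run, flipping coin $x$ exchanges the entire histories of these two positions and changes nothing else. This follows by induction on the steps. Restocking identifies a vacated position by its last occupant and ignores its pile. The set $Z$ depends on $a$ and $b$ only through the union of their contents. Thus the offers of the other piles, and with them the selected triple, are unaffected.

So the coins do not influence whether $I$ is finished. Suppose that it is. A position is vacated at most once during $I$, and the coins do not influence whether none, one or both of the two positions numbered $x$ are vacated. If exactly one is, then coin $x$ decides whether it belongs to $a$ or to $b$. Therefore $2^{(h_a(I) - 2h_b(I))/2}$ is a product of $k$ independent factors, whose expectations in the three cases are
\[
1, \qquad \frac{1}{2}\left(\sqrt{2} + \frac{1}{2}\right), \qquad \frac{\sqrt{2}}{2}.
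\]
None of them exceeds $1$. \qed
\end{proof}

\section{Polynomial Time with Enough Empty Seats}
\label{Section:Poly}

When there are enough empty seats, a pile can be made larger than $L$ and still be small enough to be offered as a whole. One offer then stands for all its subsets.

\begin{theorem} \label{Theorem:Poly}
In monotone HGCRP, a NS partition can be found
\begin{compactenum}[(i)]
\item deterministically in polynomial time, if $d \geq 2\min\{m-1, \sqrt{\kappa}\}$;
\item by a zero-error randomized algorithm in expected polynomial time, if $d \geq 40\lambda^2$, where $\lambda = \lceil \log \min\{m, \kappa\} \rceil$.
\end{compactenum}
In both cases the (expected) number of evaluations of $U$ is $O(m^2 n)$.
\end{theorem}

\begin{proof}
Let $k = r + \lfloor d/2 \rfloor = \kappa - \lceil d/2 \rceil$ and $M = \lfloor n/k \rfloor$. We have
\[
n - mk = (m-1)\lceil d/2 \rceil - \lfloor d/2 \rfloor \geq (m-2)d/2.
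\]
Thus $\bar{p} = M - m + 1$ satisfies $\bar{p} \geq 1$ and $\bar{p} \geq (m-2)d/(2k)$. Since $1 + 2k/d \leq 2\kappa/d$, it follows that
\begin{equation} \label{Eq:Survivors}
\frac{m-1}{\bar{p}} \leq \min\left\{ m-1, \frac{2\kappa}{d} \right\}.
\end{equation}

We run the draft without restocking, and in round $t$ pile $a$ offers the single set $Y_a \cap R_t$. This draft is always completed, and $\bar{p}$ piles survive it. It evaluates $U$ at most $mMn$ times, and $M \leq 2m$ because $k \geq \kappa/2$. If some survivor has lost at most $\lfloor d/2 \rfloor$ agents, then any $r$ of its remaining agents form a set $L$ as in Lemma \ref{Lemma:Completion}. Note that in each round, the piles that stay live lose at most one agent in total, namely the recruit.

\paragraph{$(i)$} However the piles are filled, some survivor loses at most $(m-1)/\bar{p}$ agents. By (\ref{Eq:Survivors}) and the assumption on $d$, this is at most $d/2$.

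\paragraph{$(ii)$} Let $\rho = M/\bar{p}$. By (\ref{Eq:Survivors}) and $d \geq 4$, we have $\rho \leq \min\{m, \kappa\} \leq 2^\lambda$. Divide the rounds into blocks so that each block reduces the number of live piles from its current value $p'$ to $\max\{\lceil p'/2 \rceil, \bar{p}\}$. There are at most $\lambda$ blocks. Let $a$ be a uniformly random survivor. We claim that $\Ex[h_a(I)] \leq 10\lambda$ for each block $I$.

Let $p \geq \bar{p}$ be the number of piles that are live after $I$, so that $|I| \leq p$. If $p = 1$ then $h_a(I) \leq 1$. Otherwise, let $b$ be uniformly random among the $p - 1$ piles other than $a$ that are live after $I$. Then $\Ex[h_b(I)] \leq |I|/(p-1) \leq 2$. Summing Lemma \ref{Lemma:Twin} over all ordered pairs of piles gives
\[
\Ex\left[ 2^{(h_a(I) - 2h_b(I))/2} \right] \leq \frac{M(M-1)}{\bar{p}\,(p-1)} \leq 2\rho^2 \leq 2^{1 + 2\lambda}.
\]
By Jensen's inequality, $\Ex[h_a(I)] \leq 2\,\Ex[h_b(I)] + 2 + 4\lambda \leq 10\lambda$, as claimed.

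Hence $a$ loses at most $10\lambda^2$ agents in expectation. By Markov's inequality, with probability at least $1/2$ it loses at most $20\lambda^2 \leq \lfloor d/2 \rfloor$ agents. \qed
\end{proof}

\section{Quasi-Polynomial Time with Two Empty Seats}
\label{Section:Main}

This section proves our main result.

\begin{theorem} \label{Theorem:Main}
In monotone HGCRP with $d \geq 2$, a NS partition can be found by a zero-error randomized algorithm in expected time $n^{O(\log^{10} m)}$.
\end{theorem}

With only two empty seats, the last pile may lose more agents than it can spare, and these must be replaced. Each pile must then offer in advance every repaired version of itself that could become $L$. This causes feedback. When a repaired version is selected, it takes its replacements from other piles, which then need larger repairs.

We deal with the feedback in two stages. In the \textit{late} stage few piles are live, and all replacements come from a reserve of loose agents. The second empty seat is what makes this reserve large enough, and there is no feedback. In the \textit{early} stage we accept the feedback. It multiplies the size of the repairs by a constant whenever the number of piles changes by a constant factor. The late stage can begin when the number of piles has dropped by only a polylogarithmic factor, so the repairs remain polylogarithmic.

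\medskip

We now specify the draft. It has $M = m$ piles with $k = r$ positions each. Let
\[
p_0 = m, \qquad p_{i+1} = p_i - \max\{1, \lfloor (p_i + 1)/4 \rfloor\},
\]
and stop at the index $B$ with $p_B = 1$. Then $p_{B-1} = 2$, and for $i \leq B - 2$ we have
\begin{equation} \label{Eq:Blocks}
3(p_i - p_{i+1}) \leq p_{i+1} + 1 \qquad \text{and} \qquad p_{i+1} - 2 \leq \tfrac{3}{4}(p_i - 2).
\end{equation}
In particular $B = O(\log m)$. For $0 \leq i < B$, let $I_i$ consist of the rounds that reduce the number of live piles from $p_i$ to $p_{i+1}$. Put
\[
\sigma = 2\lceil \log(2m^3) \rceil, \qquad g = B\sigma = O(\log^2 m).
\]
Let $c$ be the least index such that $p_c = 2$ or $(p_c - 1)(g + 1) \leq m$. Define
\[
f_c = \min\{g, p_c - 1\}, \qquad f_i + 1 = 3(f_{i+1} + 1 + \sigma) \quad \text{for } i = c-1, \ldots, 0.
\]
In either case of the definition of $c$, we have
\begin{equation} \label{Eq:Reserve}
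(p_c - 1)(f_c + 1) \leq m.
\end{equation}
We restock in the first round of each of $I_1, \ldots, I_c$ and at no other time, so every $I_i$ is a block. In a round $t \in I_i$, pile $a$ offers the following sets.

\medskip

\begin{compactitem}
\item \textit{Early stage} ($i < c$): all $X \subseteq R_t$ with $|X| = r$ and $|X \setminus Y_a| \leq f_i$.

\medskip

\item \textit{Late stage} ($i \geq c$): all $X \subseteq R_t \cap (Y_a \cup Z)$ with $|X| = r$ and $|X \setminus Y_a| \leq f_c$.
\end{compactitem}

\medskip

Call a run \textit{balanced} if $h_a(I_i) \leq 2h_b(I_i) + \sigma$ whenever it finishes a block $I_i$ with two distinct piles $a$ and $b$ still live.

\begin{lemma} \label{Lemma:Balanced}
A run is balanced with probability at least $1/2$. If a balanced run finishes $I_i$ with pile $a$ still live, then
\[
h_a(I_i) \leq f_i - f_{i+1} \quad \text{if } i < c, \qquad\quad h_a(I_i) \leq \sigma \quad \text{if } i \geq c.
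\]
\end{lemma}

\begin{proof}
By Lemma \ref{Lemma:Twin} and Markov's inequality, a given triple $(i, a, b)$ violates the condition with probability at most $2^{-\sigma/2} \leq 1/(2m^3)$. There are fewer than $m^3$ triples, which proves the first assertion.

The block $I_{B-1}$ is a single late round, in which the last pile loses at most one agent. So let $i \leq B - 2$, and let $H$ be the total loss during $I_i$ of the $p_{i+1}$ piles that are live after it. Summing the balance condition over $b$ gives
\[
(p_{i+1} - 1)\,h_a(I_i) \leq 2(H - h_a(I_i)) + (p_{i+1} - 1)\sigma,
\]
and hence $h_a(I_i) \leq 2H/(p_{i+1} + 1) + \sigma$.

If $i < c$, each round of $I_i$ takes at most $f_i + 1$ agents from the piles that stay live, so $H \leq (p_i - p_{i+1})(f_i + 1)$. By (\ref{Eq:Blocks}) and the definition of $f_i$,
\[
h_a(I_i) \leq \tfrac{2}{3}(f_i + 1) + \sigma = f_i - f_{i+1}.
\]
If $i \geq c$, only the recruit can come from a pile that stays live, so $H \leq p_i - p_{i+1}$. Then $h_a(I_i) \leq \frac{2}{3} + \sigma$, and both $h_a(I_i)$ and $\sigma$ are integers. \qed
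\end{proof}

\begin{lemma} \label{Lemma:Success}
If $d \geq 2$, every balanced run is completed, and its last pile can be extended to a set $L$ as in Lemma \ref{Lemma:Completion} by adding arbitrary agents of $Z \cap R_m$.
\end{lemma}

\begin{proof}
Each round removes exactly $r + 1$ agents, and $n = mr + (m-1)d$. So after $t \leq m - 2$ rounds there are $(m - t)r + (m-1)d - t$ remaining agents and $m - t$ live piles. Since $d \geq 2$, we have $(m-1)d - t \geq m$. Hence restocking is always possible, and $|Z| \geq m$.

\paragraph{The early stage is finished.} Consider a round of $I_i$, where $i < c$. At least $p_{i+1} + 1$ piles are live, and together they have lost at most $(p_i - p_{i+1})(f_i + 1)$ agents so far in this block. By (\ref{Eq:Blocks}), one of them has lost at most $(f_i + 1)/3 \leq f_i$ agents. Replacing these by any remaining agents outside the pile gives a set that it offers.

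\paragraph{The reserve is large enough.} The sets $Y_a$ and $Z$ do not change during the late stage. Suppose that $\tau \leq p_c - 1$ late rounds have been played, that $R$ is the set of remaining agents, and that a live pile $a$ has lost $\ell$ agents in these rounds. All $\ell$ were recruits, so at most $\tau - \ell$ recruits came from $Z$. Apart from its recruit, each round takes at most $f_c$ agents from $Z$. By (\ref{Eq:Reserve}),
\[
|Z \cap R| \geq m - \tau f_c - (\tau - \ell) \geq \ell.
\]
Moreover $\ell \leq \tau \leq p_c - 1$, so $\ell \leq g$ implies $\ell \leq f_c$. We conclude the following.
\begin{quote}
$(\ast)$ If $\ell \leq g$, then $Y_a \cap R$ can be extended to a set of size $r$ by adding $\ell \leq f_c$ agents of $Z \cap R$.
\end{quote}

\paragraph{The late stage is finished.} Consider a round of $I_i$, where $i \geq c$. Fewer than $p_i - p_{i+1} \leq p_{i+1}$ rounds of this block have been played, so some live pile has lost nothing in it. By Lemma \ref{Lemma:Balanced}, this pile lost at most $B\sigma = g$ agents in the previous late blocks. By $(\ast)$ it offers a set. Thus the run is completed.

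\paragraph{The leftover coalition was always offered.} Let $a$ be the last pile, and for $i \leq c$ let $Y^i$ be the value of $Y_a$ during $I_i$. By Lemma \ref{Lemma:Balanced}, pile $a$ loses at most $g$ agents in the late stage. So $(\ast)$ gives a set $L \subseteq R_m \cap (Y^c \cup Z)$ with $|L| = r$ and $|L \setminus Y^c| \leq f_c$. As $R_m \subseteq R_t$ for all $t$, pile $a$ offers $L$ in every late round.

For $i < c$, the set $Y^{i+1} \setminus Y^i$ consists of the $h_a(I_i)$ agents added by restocking. By downward induction and Lemma \ref{Lemma:Balanced},
\[
|L \setminus Y^i| \leq |L \setminus Y^{i+1}| + |Y^{i+1} \setminus Y^i| \leq f_{i+1} + (f_i - f_{i+1}) = f_i.
\]
So pile $a$ also offers $L$ in every round of $I_i$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{Theorem:Main}]
By Lemmas \ref{Lemma:Completion}, \ref{Lemma:Balanced} and \ref{Lemma:Success}, a run yields a NS partition with probability at least $1/2$. A set $X$ offered by pile $a$ is determined by $X \setminus Y_a$ and $Y_a \setminus X$. These two sets have the same size, which is at most $f_0$. So each pile has at most $(n+1)^{2f_0}$ candidates to enumerate in a round, and every run takes time $n^{O(f_0)}$.

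It remains to bound $f_0$. For $i < c$ we have $p_i \geq 3$, and by (\ref{Eq:Blocks}),
\[
\frac{m}{g+1} < p_i - 1 \leq 2(p_i - 2) \leq 2\left(\tfrac{3}{4}\right)^i m.
\]
Hence $(4/3)^{c-1} < 2g + 2$, which also holds if $c = 0$. Since $(4/3)^4 > 3$, we get $3^c \leq 3(2g+2)^4$. The quantity $f_i + 1 + \frac{3}{2}\sigma$ triples when $i$ decreases by one, so
\[
f_0 \leq 3^c\left(g + 1 + \tfrac{3}{2}\sigma\right) = O(g^5) = O(\log^{10} m).
\]
This gives the stated running time. \qed
\end{proof}

Since the joint utility of an HEG can be evaluated in polynomial time, we obtain the following.

\begin{corollary}
In HEGs with $n \not\equiv -1 \pmod{\kappa}$, a NS partition can be found in expected quasi-polynomial time, and in expected polynomial time for every fixed $m$.
\end{corollary}

\section{Convergence of Imitative Dynamics}
\label{Section:Dynamics}

If every skill has at most two holders, the agents can exploit the second empty seat on their own. We use the imitative better response dynamics of \cite{HEG}, and we only prescribe who imitates. Given a packed partition that is not NS, a \textit{step at index $i$} goes as follows.

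\medskip

\begin{compactitem}
\item Any agent $j \in C_i$ with $U(L + j) > U(C_i)$ moves to $L$.
\item She is followed by an agent $j^* \in C_i \setminus \{j\}$ who maximizes $U(L + j + j^*)$.
\item They are followed by the $d - 2$ agents $x \in C_i \setminus \{j, j^*\}$ with the smallest stand-alone utilities $U(\{x\})$.
\end{compactitem}

\medskip

The coalition they have filled becomes the new $C_i$, and the $r$ agents left behind become the new $L$. By monotonicity, each of the $d$ moves is a better response, and $U(C_i)$ increases. We call this increase the \textit{gain} of the step.

\begin{theorem} \label{Theorem:Dynamics}
Consider an HEG with integer expertise levels and $d \geq 2$, in which each skill is held by at most two agents. From any packed partition, the above dynamics reach a NS partition in $O(n^6 \log^2 W)$ moves, where $W = U(N) + 2$.
\end{theorem}

\begin{proof}
Consider a step with gain $\delta$ that turns $(C, L)$ into $(C', L')$. Let $\delta_1 = U(L + j) - U(C)$ and $\delta_2 = U(L + j + j^*) - U(L + j)$. Both are non-negative, and $\delta_1 + \delta_2 \leq \delta$. By submodularity and the choice of $j^*$,
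\begin{equation} \label{Eq:Gain}
U(L \cup C) - U(C) \leq \delta_1 + (\kappa - 1)\delta_2 \leq \kappa\delta.
\end{equation}
During consecutive steps at the same index, the set $L \cup C$ does not change. The left side of (\ref{Eq:Gain}) is a positive integer before each such step, and the step multiplies it by at most $1 - 1/\kappa$. So there are $O(\kappa \log W)$ consecutive steps at any one index.

We next count the changes of index. Suppose that the step above is followed by a step with gain $\delta'$, started by an agent $j'$ of a full coalition $D \neq C'$. The sets $L'$, $C'$ and $D$ are disjoint. A skill with a holder in $L'$ has at most one other holder, so it is missing altogether from $C'$ or from $D$. Using $L' \cup C' = L \cup C$ and applying (\ref{Eq:Gain}) to both steps, we get
\[
U(L') \leq \big(U(L' \cup C') - U(C')\big) + \big(U(L' \cup D) - U(D)\big) \leq \kappa(\delta + \delta').
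\]
If $\delta' \geq \delta$, then $U(D) < U(L' + j') \leq U(L') + U(\{j'\})$ gives
\[
0 \leq U(D) - U(\{j'\}) \leq 2\kappa\delta'.
\]
If $\delta' < \delta$, we use that $L'$ contains an agent with the largest stand-alone utility in $C \setminus \{j, j^*\}$. This gives
\[
0 \leq U(C) - U(\{j, j^*\}) \leq \sum_{x \in C \setminus \{j, j^*\}} U(\{x\}) \leq \kappa\,U(L') \leq 2\kappa^2\delta.
\]

Say that a step at index $i$ is \textit{anchored} at a set $P$ of one or two agents if, just before it, $U(C_i) - U(P)$ is non-negative and at most $2\kappa^2$ times its gain. We have shown that at every change of index, one of the two adjacent steps is anchored.

Fix $i$ and $P$. The integer $U(C_i) - U(P)$ never decreases and is less than $W$. It is at least $1$ after the first step at $i$ that is anchored at $P$, and every further such step multiplies it by at least $1 + 1/(2\kappa^2)$. So there are $O(\kappa^2 \log W)$ such steps. There are at most $mn^2$ pairs $(i, P)$, and each step is adjacent to at most two changes of index. Hence there are $O(mn^2\kappa^3\log^2 W)$ steps in all, each consisting of fewer than $\kappa$ moves. The bound follows from $m\kappa \leq 2n$. \qed
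\end{proof}

\section{Intractability with a Single Empty Seat}
\label{Section:Hardness}

We now show that the assumption $d \geq 2$ cannot be removed from Theorem \ref{Theorem:Main}, nor from Theorem \ref{Theorem:Dynamics} unless every problem in \PLS{} \cite{PLS} is solvable in polynomial time.

Let $V$ be a set of size $2\kappa - 1$, where $\kappa \geq 3$, and let $\varphi$ be a real function on its subsets. A set $C \subseteq V$ of size $\kappa$ is \textit{locally optimal} if $\varphi(C) \geq \varphi((V \setminus C) + j)$ for all $j \in C$. We use two known results.

\medskip

\begin{compactitem}
\item[\textbf{(A)}] The following problem is \PLS-complete \cite[Theorem 3, \textsc{Odd Max Bisection/Flip}]{Bisection}. Given a graph of odd order with non-negative integer edge weights, find a cut whose sides differ in size by one, and whose weight cannot be increased by moving a vertex from the larger side to the smaller one. Since complementary sets define the same cut, this asks for a locally optimal set of the cut function.

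\medskip

\item[\textbf{(B)}] Finding a local maximum of a real function on the Kneser graph $K(2\kappa - 1, \kappa - 1)$ requires $2^{\Omega(\kappa)}$ queries, even for randomized algorithms \cite[Sections 3.3 and 3.4]{PR}. The vertices of this graph are the subsets of $V$ of size $\kappa - 1$, and disjoint sets are adjacent. After taking complements, this again asks for a locally optimal set.
\end{compactitem}

\medskip

For $m = 2$, local optimality is just the condition in Observation 1. For larger $m$, it is not enough to add very able agents, since they could spread over the full coalitions and make all of them safe. We add agents who are forced to stay together instead.

Suppose that $\varphi$ takes values in $[0, K - 1]$ for an integer $K$. Let $N$ consist of $V$ and $m - 2$ disjoint sequences of $\kappa$ new agents each, which we call \textit{chains}. Thus $n = m\kappa - 1$. A \textit{link} is a pair $(x, y)$ such that $y$ directly follows $x$ in a chain. Number the links $1, \ldots, \Lambda$, one chain after another and in order along each chain. For link $\ell = (x, y)$ and $X \subseteq N$, define
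\[
q_\ell(X) = \begin{cases} 2 & \text{if } x \in X \text{ and } y \notin X, \\ 1 & \text{if } x \notin X \text{ and } y \in X, \\ 0 & \text{otherwise,} \end{cases}
\]
and let
\[
F(X) = \varphi(X \cap V) - K \sum_{\ell = 1}^{\Lambda} 3^{\Lambda - \ell} q_\ell(X).
\]

\begin{lemma} \label{Lemma:Chains}
Let $U$ be monotone, with $U(X) < U(X + j)$ whenever $|X| < \kappa$ and $j \notin X$. Suppose that on sets of size $\kappa$, the utility $U$ is a strictly increasing function of $F$. Then every NS partition of $(N, U, \kappa)$ has exactly one full coalition contained in $V$, and this coalition is locally optimal for $\varphi$.
\end{lemma}

\begin{proof}
A NS partition has at most one coalition that is not full. Indeed, if there were two, say $X$ and $X'$ with $U(X) \leq U(X')$, then any member of $X$ would gain by joining $X'$. So the partition is packed, and $|L| = \kappa - 1$.

Suppose that the two ends of some link lie in different coalitions, and let $\ell = (x, y)$ be the first such link. Then each earlier chain is a full coalition, and $q_{\ell'}$ vanishes on all coalitions for $\ell' < \ell$. We find a full coalition $C$ and an agent $j \in C$ who belongs to no earlier link, such that $q_\ell(L + j) < q_\ell(C)$.

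\medskip

\begin{compactitem}
\item If $x \in L$, take $j = y$ and let $C$ be her coalition. Then $q_\ell(L + j) = 0$ and $q_\ell(C) = 1$.

\medskip

\item If $x \notin L$, let $C$ be the coalition of $x$. The part of her chain up to and including $x$ has fewer than $\kappa$ agents, so we can take $j \in C$ outside this part. She is in no earlier chain either. Then $q_\ell(L + j) \leq 1$ and $q_\ell(C) = 2$.
\end{compactitem}

\medskip

In both cases $q_{\ell'}(L + j) = q_{\ell'}(C) = 0$ for $\ell' < \ell$. Therefore
\[
F(L + j) - F(C) \geq K\,3^{\Lambda - \ell} - 2K\sum_{\ell' > \ell} 3^{\Lambda - \ell'} - (K - 1) = 1,
\]
so $j$ gains by moving to $L$, a contradiction.

Hence all chains are coalitions, and $V$ is divided into $L$ and one full coalition. As $F = \varphi$ on subsets of $V$, this coalition is locally optimal by Observation 1. \qed
\end{proof}

To apply the lemma to HVCGs, we need the following fact, which is verified in the appendix.

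\medskip
\noindent \textbf{Observation 2.} \textit{Let $n \geq \kappa + 2$, and let $F(X) = \sum_{u \in X} \alpha_u - \sum_{\{u,v\} \subseteq X} \beta_{uv}$ have integer coefficients. In polynomial time, one can find positive integer weights on the complete graph on $N$ such that, in the resulting HVCG, $U(X) - (n - 1 - \kappa)F(X)$ is the same for all sets $X$ of size $\kappa$.}

\begin{theorem} \label{Theorem:Hardness}
Fix any $m \geq 2$, and consider instances with $n = m\kappa - 1$ agents. Finding a NS partition $(i)$ is \PLS-complete in HEGs, even in HVCGs, and $(ii)$ requires $2^{\Omega(\kappa)}$ value queries in monotone HGCRP, even if $U$ is submodular and the algorithm is randomized.
\end{theorem}

\begin{proof}
$(i)$ For membership, take the packed partitions as solutions and $\sum_t U(C_t)$ as the objective. If $U(L + j) > U(C_t)$ for some $j \in C_t$, then moving $j$ to $L$ gives a packed partition with a larger objective. So the local optima under these moves are NS.

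For hardness, let $\varphi$ be the cut function of an instance of \textbf{(A)}, which we may assume to have at least five vertices. Let $K$ be one more than the total edge weight. The cut function is a quadratic polynomial in the membership indicators without a constant term, and so is
\[
q_\ell(X) = 2 \cdot \ind_{x \in X} + \ind_{y \in X} - 3 \cdot \ind_{x \in X}\ind_{y \in X}.
\]
The coefficients of $F$ have polynomially many bits, and $n \geq 2\kappa - 1 \geq \kappa + 2$. So Observation 2 yields an HVCG whose utility is a strictly increasing function of $F$ on sets of size $\kappa$. If $|X| < \kappa$ and $j \notin X$, then $j$ has an edge of positive weight to an agent outside $X + j$, and thus $U(X) < U(X + j)$. By Lemma \ref{Lemma:Chains}, any NS partition solves the instance of \textbf{(A)}.

\paragraph{$(ii)$} Let $\theta : \mathbb{R} \rightarrow (0, 1)$ be strictly increasing. Given a function $\psi$ on the Kneser graph, let $\varphi(X) = \theta(\psi(V \setminus X))$ if $|X| = \kappa$, let $\varphi(X) = 0$ otherwise, and take $K = 2$. Following the construction in \cite[Theorem 3.1]{PR}, define
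\[
U(X) = \begin{cases} 2|X| & \text{if } |X| < \kappa, \\ 2\kappa - 1 + \theta(F(X)) & \text{if } |X| = \kappa, \\ 2\kappa & \text{if } |X| > \kappa. \end{cases}
\]
The marginal utility of adding an agent to $X$ is $2$ if $|X| < \kappa - 1$. It lies in $(1, 2)$ if $|X| = \kappa - 1$, lies in $(0, 1)$ if $|X| = \kappa$, and is $0$ for larger sets. Hence $U$ is monotone and submodular, and Lemma \ref{Lemma:Chains} applies. Each query to $U$ can be answered with at most one query to $\psi$, so the bound follows from \textbf{(B)}. \qed
\end{proof}

Theorems \ref{Theorem:Dynamics} and \ref{Theorem:Hardness} together settle the case of HVCGs.

\begin{corollary}
In HVCGs with integer weights, finding a NS partition is \PLS-complete on the instances with $n \equiv -1 \pmod{\kappa}$, and takes deterministic polynomial time on all other instances.
\end{corollary}

\section{Concluding Remarks and Future Directions}
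\label{Section:Conclusion}

We have seen that the exponential cost of exact Nash stability under a monotone joint utility is confined to one residue of $n$ modulo $\kappa$. In every other residue class, randomized quasi-polynomial time is enough. In particular, the problem for HEGs with $d \neq 1$ is not \PLS-hard, unless every problem in \PLS{} can be solved in expected quasi-polynomial time.

We do not know whether polynomial time is possible for all HEGs with $d \geq 2$. The range left open is $2 \leq d < 40\lceil \log \min\{m, \kappa\} \rceil^2$, with both $m$ and $\kappa$ unbounded. We have not tried to optimize the exponent $10$ in Theorem \ref{Theorem:Main}, but a polynomial bound seems to need a way around enumerating the repairs of a pile. We also do not know whether randomization is necessary in Theorem \ref{Theorem:Poly}$(ii)$ or in Theorem \ref{Theorem:Main}.

Finally, our algorithms address Nash stability alone. A partition that is also core stable and Pareto optimal always exists in HEGs, but each of these two properties is already $\sf NP$-hard to achieve \cite{HEG}. It would be interesting to know which weaker guarantees of efficiency a draft can provide.

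\newpage

\section*{Appendix}

\subsection*{Proof of Observation 2}

\begin{proof}
Let $\mu = n - 1 - \kappa$, which is positive, and let $\gamma_u = \alpha_u - \sum_{v \neq u} \beta_{uv}$. Give the edge $uv$ the weight
\[
w_{uv} = \mu\beta_{uv} + \gamma_u + \gamma_v + A,
\]
where $A$ is the least non-negative integer that makes all weights positive. Fix a set $X$ of size $\kappa$, and sum over the edges that meet $X$.

The terms $\mu\beta_{uv}$ contribute
\[
\mu\Big( \sum_{u \in X}\sum_{v \neq u} \beta_{uv} - \sum_{\{u,v\} \subseteq X} \beta_{uv} \Big).
\]
A vertex in $X$ lies on $n - 1$ of these edges, and a vertex outside $X$ lies on $\kappa$ of them. So the terms $\gamma_u + \gamma_v$ contribute
\[
\kappa\sum_{u \in N}\gamma_u + \mu\sum_{u \in X}\gamma_u.
\]
The terms $A$ contribute an amount that depends only on $n$, $\kappa$ and $A$. Adding up and substituting the definition of $\gamma_u$, we find that $U(X)$ equals $\mu F(X)$ plus a number that does not depend on $X$. \qed
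\end{proof}

\end{document}
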